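# LOCATING THE MAXIMUM OF STATIONARY GAUSSIAN SEQUENCES WITH SLOWLY DECAYING COVARIANCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X_j$ be a stationary Gaussian sequence whose covariance $r_j$ decreases to zero. We study the number of sequential observations needed to find the largest of $X_1,\dots,X_n$. Hajek and Lacey gave matching bounds for geometric and for summable power-law covariances, respectively. Here no rate of decay is assumed. If $(r_j-r_{2j})\log j\to0$, the best success probability is given by the law of an explicit functional of the Brownian bridge, up to a factor $(\log n)^{O(1)}$ in the number of observations and an additive error $O(1/\log n)$. If $r_j=a(\log j)^{-\alpha}(1+O(1/\log j))$, with any $\alpha>0$, the success probability is asymptotically lognormal in the number of observations, and the number required is determined within a power of $\log n$.

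## 1. Introduction

Let $X_j$, $j\in\mathbb Z$, be a centered stationary Gaussian sequence with $r_j=EX_0X_j$. We assume throughout that

$$1=r_0\ge r_1\ge r_2\ge\cdots,\qquad r_j\to0. \tag{1.1}$$

Then $r_1<1$, so the maximum of $X$ on $\{1,\dots,n\}$ is attained at an almost surely unique site $j^*=j_n^*$. A sequential search of length $v$ observes $X$ at sites $k_1,\dots,k_v\in\{1,\dots,n\}$, each chosen as a function of the earlier observations. Put

$$s(n,v)=\sup P(j^*\in\{k_1,\dots,k_v\}),\qquad v_n(p)=\min\{v:s(n,v)\ge p\}, \tag{1.2}$$

where the supremum is over all such searches. We write $N=\log n$ and $b=\sqrt{2N}$, and $\Phi$ for the standard normal distribution function.

We begin with the most explicit case of our results. Let $W$ be a two-sided Brownian motion. Let $\zeta$ be the maximum of $W(x)-x^2/2$, and $\tau$ its location. Set $\mu=E\zeta=0.99619\ldots$ (see [JLM]) and $\nu=E|\tau|-\operatorname{Var}\zeta$. For $a,\alpha>0$ define

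$$u_n=\Big(\frac{a\alpha N}{1-r_n}\Big)^{1/(1+\alpha)},\qquad t_n=\frac{au_n^{-\alpha}-r_n}{1-r_n},\qquad \kappa_n=\frac{4u_n}{1+\alpha},$$

$$m_n=N-u_n-Nt_n+\mu\kappa_n^{1/3},\qquad \sigma_n^2=2Nt_n(1-t_n)-\nu\kappa_n^{2/3}.$$

**(1.3) Corollary.** *Assume (1.1), and that $r_j=a(\log j)^{-\alpha}(1+O(1/\log j))$ for some $a,\alpha>0$. Then*

$$\sup_{v\ge1}\Big|s(n,v)-\Phi\Big(\frac{\log v-m_n}{\sigma_n}\Big)\Big|=O\Big(\frac{\log\log n}{\sigma_n}\Big). \tag{1.4}$$

*Consequently, for each $0<p<1$,*

$$v_n(p)=(\log n)^{O(1)}\exp\big(m_n+\sigma_n\Phi^{-1}(p)\big). \tag{1.5}$$

An example is $r_j=(1+\log(1+j))^{-\alpha}$, which is a covariance by Pólya's criterion. In the corollary, $N-m_n\sim(1+1/\alpha)u_n$ and $\sigma_n^2\sim2u_n/\alpha$. Thus any fixed increase in $p$ multiplies the cost by more than every power of $\log n$.

The problem is due to Hajek [H], who showed that $v_n(p)\sim pn\log(1/a)/\log\log n$ when $r_j=a^j$. There the cost is linear in $p$. Lacey [L] obtained $v_n(p)=n(\log n)^{-1/(2\alpha)+o(1)}$ when $r_j\sim aj^{-\alpha}$ with $\alpha>1$. His necessary condition, in terms of packing numbers, requires decay faster than a summable power. His sufficient condition, in terms of covering numbers, is more general. He remarks that its proof extends to $r_j\sim a(\log j)^{-\alpha}$ for $\alpha>1$ and breaks down for $\alpha<1$. The *height* of the maximum under such strong dependence has been much studied ([MY], [M], [LiM]), but those papers do not address the search problem.

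Our main result gives both halves for every covariance satisfying (1.1). Let $B$ be a standard Brownian bridge on $[0,1]$. Put $\rho_k=(r_k-r_n)/(1-r_n)$ for $|k|\le n$, and

$$H_n=\max_{1\le\ell\le n}\big\{\log(n/\ell)-N\rho_\ell+bB(\rho_\ell)\big\}, \tag{1.6}$$

$$\Delta=\Delta_n=\log N+\max_{\sqrt n\le k\le n}\big\{N\rho_k-\tfrac14\log(n/k)\big\}. \tag{1.7}$$

Theorems (2.1) and (3.1) say that, for a constant $C$, all large $n$ and all $v$,

$$P(H_n\le\log v-C\Delta_n)-\frac CN\ \le\ s(n,v)\ \le\ P(H_n\le\log v+C\Delta_n)+\frac CN. \tag{1.8}$$

Since $0\le\rho_k\le r_k$, we always have $\log N\le\Delta_n=o(N)$. Suppose in addition that

$$(r_j-r_{2j})\log j\to0. \tag{1.9}$$

Summing over doublings gives $N\rho_k=o(1)(1+\log(n/k))$ for $\sqrt n\le k\le n$. Hence $\Delta_n=\log\log n+o(1)$ under (1.9).

Condition (1.9) imposes no rate of decay. It holds under Berman's condition $r_j\log j\to0$. It also holds under the condition of [MY] that $r_j\log j$ is eventually nondecreasing, for then $(r_j-r_{2j})\log j\le r_{2j}\log2$.

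The leading term in (1.8) is deterministic.

**(1.10) Corollary.** *Assume (1.1), and let $\Lambda_n=\min_{1\le\ell\le n}(\log\ell+N\rho_\ell)$. For each $0<p<1$,*

$$\log\big(n/v_n(p)\big)=\Lambda_n+O\big(\sqrt{\Lambda_n}+\Delta_n\big).$$

*In particular:*

*(a) if $r_j\sim a(\log j)^{-\alpha}$ with $a,\alpha>0$, then $\log(n/v_n(p))\sim(1+1/\alpha)(a\alpha\log n)^{1/(1+\alpha)}$;*

*(b) if $r_j\sim\exp(-(\log j)^\beta)$ with $0<\beta<1$, then $\log(n/v_n(p))\sim(\log\log n)^{1/\beta}$.*

Both families are mentioned in [L], and in both the covering numbers overestimate the cost. In (a), with $\alpha>1$, they give only $\log(n/v)=O((\log n)^{1/(2\alpha)})$. In (b) they give at most the fraction $2^{-1/\beta}$ of the true value. For polynomial or faster decay, on the other hand, our error term is at least of the order of $\Lambda_n$. The results of [H] and [L] remain the more precise ones in the cases they cover.

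Section 2 describes a search that attains the left side of (1.8) without knowing the covariance. Section 3 proves the right side. Both use two lemmas on the process near $j^*$, which are proved in Section 4. Section 5 derives the corollaries.

Several ideas are borrowed. Our search replaces the two stages of [H] and [L] by many. It is a beam search, of the kind studied on trees in [LeM]. That the cost of a tree search is set by the worst stretch of the correct path is familiar from sequential decoding [JB]. Centering at the sample mean follows [M], and the use of Ehrhard's inequality for a lower tail follows [PV]. The normal approximation in Section 5 is a version of those of Daniels [D] and Barbour [Ba]. The main new steps are Lemma (3.2), which bounds what any search can find at a given scale, and Lemma (2.6), which connects the local averages around $j^*$ with $H_n$.

## 2. Sufficiency

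In all proofs $n$ is large. The letter $C$ denotes constants which may vary and may depend on the covariance, but not on $n$, $v$, a site or a scale. An event is *likely* if its probability is at least $1-C/N$.

**(2.1) Theorem.** *Assume (1.1). For all large $n$ and all $v$,*

$$s(n,v)\ge P(H_n\le\log v-C\Delta_n)-C/N.$$

*This bound is achieved by a search depending only on $n$ and $v$.*

Let $\bar X$ be the mean of $X_1,\dots,X_n$, and set

$$Y_j=(X_j-\bar X)/\sqrt{1-r_n},\qquad Y^*=Y_{j^*}.$$

By (1.7), $n^{-1}\sum_{0\le k<n}\rho_k\le2\Delta/N$. So the numbers $e_i=n^{-1}\sum_{k=1}^n\rho_{i-k}$ and their mean $\bar e$ lie in $[0,4\Delta/N]$. Since $EY_iY_j=\rho_{i-j}-e_i-e_j+\bar e$,

$$|EY_iY_j-\rho_{i-j}|\le8\Delta/N,\qquad1\le i,j\le n. \tag{2.2}$$

Let $M$ be the power of two in $[N^2,2N^2)$. A *scale* is a power of two in $[M,n^{1/4}]$. There are at most $N/2$ scales. Let $\pi_L$ be the uniform distribution on $\{-L,\dots,L\}$, and put

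$$c_L=\sum_k\pi_L(k)\rho_k,\qquad\gamma_{LL'}=\sum_{k,k'}\pi_L(k)\pi_{L'}(k')\rho_{k-k'}.$$

Among intervals of a given length, the centered one carries the largest average of $\rho$. Hence, for scales $L\le L'$,

$$\rho_{2L'}\le\gamma_{LL'}\le c_{L'}\le c_L\le c_M\to0. \tag{2.3}$$

Let $J$ be the set of integers in $[\sqrt n,n-\sqrt n]$. For $j\in J$ define

$$A_L(j)=\sum_k\pi_L(k)Y_{j+k},\qquad Z_L(j)=c_LY_j-A_L(j),$$

$$\Psi_j=\max_L\big\{\log(n/L)-Nc_L+bZ_L(j)\big\}, \tag{2.4}$$

the maximum being over all scales. For $j\notin J$ put $\Psi_j=+\infty$. We shall see that the cost of finding $j^*$ is essentially $\exp\Psi_{j^*}$.

For random variables $U,U'$, write $U\approx U'$ if

$$P(U\le w)\le P(U'\le w+C\Delta)+C/N\quad\text{for all real }w,$$

and the same holds with $U$ and $U'$ exchanged. The next two lemmas are proved in Section 4.

**(2.5) Lemma.** *It is likely that $j^*\in J$ and $|bY^*-2N|\le C\Delta$.*

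**(2.6) Lemma.** $\Psi_{j^*}\approx H_n$.

We need one more consequence of monotonicity. Let $\omega$ be a difference of two finitely supported probability distributions on $\mathbb Z$, and let $\Omega(k)=\sum_{i\le k}\omega(i)$. The total variation of $r$ on $\mathbb Z$ is $2$, so summation by parts gives

$$\|r*\omega\|_\infty\le2\|\Omega\|_\infty,\qquad\|r*\omega\|_1\le2\|\Omega\|_1. \tag{2.7}$$

*Proof of (2.1).* The term $\ell=M$ in (1.6) shows that $H_n>0.9N$ is likely. So there is nothing to prove unless $v\ge n^{0.9}$. In that case let $K=\lfloor v/(5N^3)\rfloor$.

For a scale $L$, put $d=L/M$. A *cell* of scale $L$ is a set $Q=\{q-d+1,\dots,q\}$, with $q$ a multiple of $d$, which meets $J$. Its *score* is the mean of $X_{q+id}$ over $|i|\le M$. The search is as follows.

1) Declare all cells of the largest scale alive. There are at most $4N^2n^{3/4}\le K$ of them.

2) Observe the scores of the live cells, and keep the $K$ highest (all of them, if there are fewer). The cells of the next smaller scale inside those kept become the live cells. Repeat until the live cells of scale $M$ have been scored.

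This takes at most $2K(2M+1)N/2\le v$ observations. Cells of scale $M$ are single sites, and scoring such a cell observes that site. So if $j^*\in J$, the search succeeds unless the cell containing $j^*$ is discarded at some scale.

Let $\hat A(Q)$ be the score computed from $Y$ in place of $X$. This does not change the ranking. For $j\in Q\cap J$, the distribution functions of the weights in $\hat A(Q)$ and in $A_L(j)$ differ by at most $2/M$. By (2.7),

$$\operatorname{Var}\big(\hat A(Q)-A_L(j)\big)\le16/N^2.$$

By a union bound, it is likely that

$$b|\hat A(Q)-A_L(j)|\le16\quad\text{for all }L,\text{ all cells }Q\text{ of scale }L,\text{ and all }j\in Q\cap J. \tag{2.8}$$

Fix a site $j_Q\in Q\cap J$ in each cell, and let $S_L=\sum_Q\exp(bA_L(j_Q))$, summed over all cells of scale $L$. By (2.2) and (2.3), $ES_L\le(nM/L)\exp(Nc_L+8\Delta)$. By Markov's inequality, it is likely that

$$\log S_L\le\log(n/L)+Nc_L+C\Delta\quad\text{for all }L. \tag{2.9}$$

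Suppose that (2.8), (2.9) and the event in (2.5) hold, and that the cell of $j^*$ is discarded at scale $L$. Then $K$ cells score at least as high as it does, so $S_L\ge K\exp(bA_L(j^*)-32)$. Also

$$-bA_L(j^*)=bZ_L(j^*)-c_LbY^*\le bZ_L(j^*)-2Nc_L+C\Delta.$$

Therefore

$$\log K\le\log(n/L)-Nc_L+bZ_L(j^*)+C\Delta\le\Psi_{j^*}+C\Delta.$$

So the success probability is at least $P(\Psi_{j^*}\le\log v-C\Delta)-C/N$. Lemma (2.6) completes the proof. ∎

## 3. Necessity

**(3.1) Theorem.** *Assume (1.1). For all large $n$ and all $v$,*

$$s(n,v)\le P(H_n\le\log v+C\Delta_n)+C/N.$$

The reason is that a short search cannot find a site which stands far above its own local average. Fix a search of length $v$, and let $O$ be the random set of sites it observes.

**(3.2) Lemma.** *Fix a scale $L$, and let $V_j=Y_j-A_L(j)$ for $j\in J$. For every real $x$,*

$$P\big(bV_j-N(1-c_L)\ge x\text{ for some }j\in O\cap J\big)\le CvLN^2e^{-x}+1/n.$$

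*Proof.* The sample mean cancels in $V_j$. By (2.3),

$$\operatorname{Var}V_j=1-2c_L+\gamma_{LL}\in[\tfrac12,\,1-c_L].$$

With $\omega=\delta_0-\pi_L$, we have $EV_iV_j=(r*\omega*\omega)(i-j)/(1-r_n)$. Here $\|\Omega\|_1\le L$. By (2.7), the covariance matrix of $V$ has absolute row sums at most $8L$, and hence operator norm at most $8L$.

Represent $X_1,\dots,X_n$ as linear functionals of a standard Gaussian vector $G\in\mathbb R^n$, and write $V_j=\langle w_j,G\rangle$. Then

$$\Big\|\sum_{j\in J}w_jw_j^{\mathsf T}\Big\|\le8L. \tag{3.3}$$

Extend the search by $v$ further steps. Step $v+i$ observes $V_{k_i}$ if $k_i\in J$, and the zero functional otherwise. Let $\mathcal F_t$ be generated by the first $t$ observations. Let $P_t$ be the orthogonal projection on the span of the first $t$ functionals, with $P_0=0$. Note that $P_{t+1}$ is $\mathcal F_t$-measurable. By induction on $t$, $P_tG$ is $\mathcal F_t$-measurable, and given $\mathcal F_t$ the vector $G-P_tG$ is centered Gaussian with covariance $I-P_t$.

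Let $\tau_j$ be the first $t\in\{0,\dots,2v-1\}$ with $|P_{t+1}w_j|^2>N^{-2}$, and let $\tau_j=\infty$ if there is none. This is a stopping time. If $j\in O\cap J$, then $P_{2v}w_j=w_j$, so $\tau_j<\infty$. By (3.3), on every outcome,

$$\#\{j\in J:\tau_j<\infty\}\le N^2\sum_j|P_{2v}w_j|^2\le16vLN^2. \tag{3.4}$$

Fix $j$ and put $U_t=\langle w_j,P_tG\rangle$. For every real $\theta$, the process $\exp(\theta U_t-\theta^2|P_tw_j|^2/2)$ is a martingale. Stopping it gives

$$E\exp(\theta U_{\tau_j\wedge2v})\le\exp\big(\theta^2/(2N^2)\big).$$

Hence

$$P(\tau_j<\infty,\ bU_{\tau_j}>3)\le e^{-9N/4}\le n^{-2}.$$

On $\{\tau_j<\infty\}$, the law of $V_j$ given $\mathcal F_{\tau_j}$ is normal, with mean $U_{\tau_j}$ and variance at most $1-c_L$. Applying Markov's inequality conditionally to $e^{bV_j}$, we get

$$P\big(\tau_j<\infty,\ bV_j-N(1-c_L)\ge x\big)\le e^{3-x}P(\tau_j<\infty)+n^{-2}.$$

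Sum over $j$ and use (3.4). ∎

*Proof of (3.1).* Apply the lemma at every scale, with $x=\log(vLN^4)$. It is then likely that

$$b\big(Y_j-A_L(j)\big)\le N(1-c_L)+\log(vLN^4)\quad\text{for all }L\text{ and all }j\in O\cap J.$$

On the event in (2.5),

$$b\big(Y^*-A_L(j^*)\big)=(1-c_L)bY^*+bZ_L(j^*)\ge2N(1-c_L)+bZ_L(j^*)-C\Delta.$$

If both events hold and $j^*\in O$, then $\log(n/L)-Nc_L+bZ_L(j^*)\le\log v+C\Delta$ for every $L$. Thus

$$P(j^*\in O)\le P(\Psi_{j^*}\le\log v+C\Delta)+C/N,$$

and Lemma (2.6) applies. ∎

## 4. The Process Near Its Maximum

We recall two inequalities, in the forms we need.

**(4.1) Theorem.** *Let $U$ and $U'$ be centered Gaussian vectors.*

*(a) (Slepian [S]) If $EU_i^2=EU_i'^2$ and $EU_iU_k\ge EU_i'U_k'$ for all $i,k$, then for all real $w_i$,*

$$P(U_i\le w_i\text{ for all }i)\ge P(U_i'\le w_i\text{ for all }i).$$

*(b) (Ehrhard [E]) If $U\not\equiv0$, the function $y\mapsto\Phi^{-1}(P(\max_iU_i\le y))$ is concave on $(0,\infty)$.*

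*Proof of (2.5).* Let $y=b-x/b$, where $|x|\le D\Delta$ for some fixed $D$. In (4.2) and (4.3), $C$ does not depend on $D$, although the size required of $n$ does. Since $\Delta=o(N)$, we have $y^2/2=N-x+o(\Delta)$. By (2.2),

$$e^{x-C\Delta}\le nP(Y_j\ge y)\le e^{x+C\Delta}. \tag{4.2}$$

We claim that, for $x\ge0$ and $R\le n$,

$$\sum_{0<|i-j|<R}P(Y_i\ge y,\ Y_j\ge y)\le e^{2x+C\Delta}\sqrt{R/n}+1/N. \tag{4.3}$$

With $k=|i-j|$, each term is at most

$$P(Y_i+Y_j\ge2y)\le\exp\Big(-\frac{2N}{1+\rho_k}+2x+C\Delta\Big).$$

Fix $k_0$ with $r_{k_0}\le1/8$. The pairs with $k\le k_0$ contribute at most $n^{1-2/(1+r_1)+o(1)}$. Those with $k_0<k<\sqrt n$ contribute at most $n^{3/2-16/9+o(1)}$. Both are negative powers of $n$. For $k\ge\sqrt n$, (1.7) gives

$$\frac{2N}{1+\rho_k}\ge2N-2\Delta-\tfrac12\log(n/k).$$

Summing over these $k<R$ proves (4.3).

Take $x=0$ and $R=n$, and apply the second moment inequality to the number of $j$ with $Y_j\ge b$. This gives $P(Y^*>b)\ge e^{-C_0\Delta}$ for some $C_0$. Hence $f(y)=\Phi^{-1}(P(Y^*\le y))$ satisfies $f(b)\le\sqrt{2C_0\Delta}$.

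By (4.2) and a union bound, we can choose $C_1$ so large that

$$P(Y^*>b+C_1\Delta/b)\le1/N\quad\text{and}\quad f(b+C_1\Delta/b)\ge(\sqrt{2C_0}+1)\sqrt\Delta.$$

By concavity, $f(b-zC_1\Delta/b)\le(\sqrt{2C_0}-z)\sqrt\Delta$ for fixed $z>0$. Taking $z=\sqrt{2C_0}+2$, we obtain a constant $C_2$ such that

$$P(Y^*\le h)\le1/N,\qquad h=b-C_2\Delta/b. \tag{4.4}$$

Finally, $\sum_{j\notin J}P(Y_j\ge h)\le n^{-1/2+o(1)}$ by (4.2), so $j^*\in J$ is likely. ∎

We next prove (2.6) with $j^*$ replaced by a fixed site.

**(4.5) Lemma.** *$\Psi_j\approx H_n$, uniformly in $j\in J$.*

*Proof.* Call a scale $F$ *flat* if $c_F-\rho_{2F}\le5\Delta/N$. We claim that for every integer $1\le\ell\le n^{1/8}$ there is a flat scale $F=F(\ell)\ge\ell$ with

$$\log(F/\ell)\le\tfrac12N(\rho_\ell-\rho_F)+3\Delta. \tag{4.6}$$

Let $k$ minimize $\log k+\frac12N\rho_k$ over $\ell\le k\le n$. Comparison with $\max(\ell,M)$ shows that $k\le n^{1/8+o(1)}$. So the power of two $F\in[Mk,2Mk)$ is a scale. Comparison of $k$ with $\ell$ gives (4.6). Comparison of $k$ with $2F$ gives $N(\rho_k-\rho_{2F})\le2\log(4M)$. Since $c_F\le\rho_k+1/M$, the scale $F$ is flat.

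Denote the terms of (2.4) by $\psi_L$, and those of (1.6) by $\eta_\ell$. We show that, on a likely event, restricting either maximum to flat scales changes it by at most $C\Delta$. Write $Z_L=Z_L(j)$. By (2.2),

$$EZ_LZ_{L'}=\gamma_{LL'}-c_Lc_{L'}+O(\Delta/N). \tag{4.7}$$

It is likely that $b\max_L|Z_L|$ and $b\sup|B|$ are both at most $N/100$. Then $\psi_M$ and $\eta_M$ exceed $0.9N$, while all terms with index above $n^{1/8}$ are less than $0.9N$. Those terms may therefore be ignored.

For a scale $L\le n^{1/8}$, put $F=F(L)$ and $d=c_L-c_F\ge0$. We have $\rho_L-\rho_F\le d+5\Delta/N$. So by (4.6), the normal variable $\psi_L-\psi_F$ has mean at most $-Nd/2+C\Delta$. By (4.7), (2.3) and flatness, its variance is at most

$$2N(c_L+c_F-2\rho_{2F})+C\Delta\le2Nd+C\Delta.$$

Thus $E\exp((\psi_L-\psi_F)/2)\le e^{C\Delta}$. It is therefore likely that $\psi_L\le\psi_{F(L)}+C\Delta$ for all these $L$.

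For an integer $\ell\le n^{1/8}$ and $F=F(\ell)$, (4.6) gives

$$\eta_\ell-\eta_F\le3\Delta+\sup_{\rho_F\le t\le1}\big\{b(B(t)-B(\rho_F))-\tfrac12N(t-\rho_F)\big\}. \tag{4.8}$$

Write $B(t)=W(t)-tW(1)$. It is likely that $b|W(1)|\le N/4$. Moreover, $\sup_{t\ge0}(bW(t)-Nt/4)$ exceeds $x>0$ with probability $e^{-x/4}$. So it is likely that the supremum in (4.8) is at most $8\Delta$ for every scale $F$.

It remains to compare the Gaussian vectors $(\psi_F)$ and $(\eta_F)$ indexed by flat scales. For flat $F\le F'$, (4.7) and (2.3) give

$$EZ_FZ_{F'}=\rho_{F'}-\rho_F\rho_{F'}+O(\Delta/N)=EB(\rho_F)B(\rho_{F'})+O(\Delta/N).$$

Hence the means and covariances of the two vectors differ entrywise by at most $\epsilon=C\Delta$.

Take standard normal variables $\xi,\xi_F$, independent of each other and of the two vectors. Choose $\epsilon_F\in[0,2\epsilon]$ so that $\psi_F+\sqrt\epsilon\,\xi$ and $\eta_F+\sqrt{\epsilon_F}\,\xi_F$ have the same variance. The first family has the larger covariances. By Slepian's inequality,

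$$P\big(\max_F(\eta_F+\sqrt{\epsilon_F}\,\xi_F)\le w\big)\le P\big(\max_F(\psi_F+\sqrt\epsilon\,\xi)\le w+\epsilon\big).$$

It is likely that $|\xi|$ and all $|\xi_F|$ are at most $2\sqrt{\log N}$, and then the added terms are $O(\Delta)$. The same argument applies with $\psi$ and $\eta$ exchanged. ∎

*Proof of (2.6).* Let $h$ be as in (4.4). Put $R=ne^{-C_3\Delta}$, with $C_3$ so large that the sum in (4.3) is at most $2/N$ when $y=h$. Note that $R=n^{1-o(1)}$. Define

$$E_j=\{Y_j\ge h\}\cap\{Y_j\ge Y_i\text{ for all }1\le i\le n\text{ with }|i-j|\ge R\}.$$

If $j^*=j$ and $E_j$ fails, then $Y^*<h$. If $E_j$ holds and $j^*\ne j$, then $Y_i,Y_j\ge h$ for some $i$ with $0<|i-j|<R$. Therefore

$$\sum_jP\big(E_j\,\triangle\,\{j^*=j\}\big)\le3/N. \tag{4.9}$$

Fix $j\in J$, and let $|i-j|\ge R$. By (1.7), $\rho_k\le C\Delta/N$ for $k\ge R/2$. With (2.2) and the definition of $c_L$, this gives

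$$EZ_L(j)Y_j=O(\Delta/N),\qquad EZ_L(j)Y_i=O(\Delta/N).$$

On the other hand, $EY_j^2$ and $EY_j(Y_j-Y_i)$ are $1+o(1)$.

Take $\delta=C_4\Delta/N$ with $C_4$ large. Then each $Z_L(j)-\delta Y_j$ has nonnegative covariance with $-Y_j$ and with all these $Y_i-Y_j$. Each $Z_L(j)+\delta Y_j$ has nonpositive covariance with them. The event $E_j$ is given by upper bounds on $-Y_j$ and on the $Y_i-Y_j$. Apply Slepian's inequality, comparing with the vector in which the two groups of variables are independent. For every $w$,

$$P(E_j,\ \Psi_j-b\delta Y_j\le w)\ge P(E_j)\,P(\Psi_j-b\delta Y_j\le w),$$

$$P(E_j,\ \Psi_j+b\delta Y_j\le w)\le P(E_j)\,P(\Psi_j+b\delta Y_j\le w).$$

Sum over $j\in J$. By (4.9), the left sides add up to $P(\Psi_{j^*}\mp b\delta Y^*\le w)+O(1/N)$. By (2.5), it is likely that $|b\delta Y^*|\le C\Delta$.

On the right, $\sum_{j\in J}P(E_j)=1+O(1/N)$ by (4.9) and (2.5). Also $\Psi_j\mp b\delta Y_j\approx H_n$ uniformly in $j$, by (4.5) and the fact that $|Y_j|\le b$ is likely. The two summed inequalities are thus the two halves of $\Psi_{j^*}\approx H_n$. ∎

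## 5. The Corollaries

*Proof of (1.10).* Put $t_*=\Lambda_n/N$, and note that $\log2\le\Lambda_n\le N$. For every $\ell$ we have $\log\ell+N\rho_\ell\ge N\max(t_*,\rho_\ell)$. A minimizing $\ell$ has $\rho_\ell\le t_*$. Hence

$$|H_n-N+\Lambda_n|\le\sup_{t\le t_*}b|B(t)|+\sup_{t\ge t_*}\big\{b(B(t)-B(t_*))-N(t-t_*)\big\}.$$

The first term is $O(\sqrt{\Lambda_n})$ in probability, by Brownian scaling. The second is bounded in probability, by the argument following (4.8). The first assertion now follows from (1.8).

In case (a), both $Nr_n$ and $\Delta_n$ are $O(N^{1-\alpha}+\log N)=o(N^{1/(1+\alpha)})$. Therefore

$$\Lambda_n\sim\min_{u>0}(u+aNu^{-\alpha})=(1+1/\alpha)(a\alpha N)^{1/(1+\alpha)},$$

and the error terms are $o(\Lambda_n)$.

In case (b), $\Delta_n\sim\log N$. For $\ell=\lceil\exp((\log N)^{1/\beta})\rceil$ we have $N\rho_\ell=O(1)$. If $\log\ell\le(1-\epsilon)(\log N)^{1/\beta}$, then $N\rho_\ell$ exceeds a positive power of $N$. So $\Lambda_n\sim(\log N)^{1/\beta}$, and again the error terms are $o(\Lambda_n)$. ∎

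*Proof of (1.3).* Condition (1.9) holds, so $\Delta\sim\log N$. By (1.8), it suffices to prove (1.4) with $P(H_n\le\log v)$ in place of $s(n,v)$. Then (1.5) follows by inversion. We drop the subscripts on $u_n,t_n,\kappa_n$.

Let $\tilde B(s)=bB(s/(2N))$, a Brownian bridge on $[0,2N]$. Put $s_0=2Nt\sim2u/\alpha$ and $x_\ell=2N\rho_\ell-s_0$. The definitions give

$$r_\ell=au^{-\alpha}\Big(1+\frac{\alpha x_\ell}{2u}\Big).$$

The hypothesis gives $\log\ell=(a/r_\ell)^{1/\alpha}+O(1)$ for all $\ell\ge1$. That is,

$$\log\ell=\varphi(x_\ell)+O(1),\qquad\varphi(x)=u\Big(1+\frac{\alpha x}{2u}\Big)^{-1/\alpha}. \tag{5.1}$$

With $g(x)=\varphi(x)-u+x/2$, it follows that

$$H_n=N-u-Nt+\max_\ell\big\{\tilde B(s_0+x_\ell)-g(x_\ell)\big\}+O(1).$$

We first localize this maximum. Let $T=(100\kappa^2\log N)^{1/3}$, so that $T=o(u)$. The function $g$ is convex, and

$$g(x)=\frac{x^2}{2\kappa}+O(|x|^3/u^2),\qquad|x|\le2T.$$

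The error here is $O(\log N)$. By convexity, $g(x)\ge|x|T/(3\kappa)$ for $|x|\ge T$. Time inversion of Brownian motion gives

$$P\big(W(y)\ge\theta y\text{ for some }y\ge x\big)\le e^{-\theta^2x/2},\qquad\theta,x>0. \tag{5.2}$$

Write $\tilde B$ as a Brownian motion minus a linear function. It is likely that the slope of this function is at most $T/(6\kappa)$ in absolute value. Apply (5.2) on each side of $s_0$, with $\theta=T/(6\kappa)$ and $x=T$. It is then likely that $\tilde B(s_0+x_\ell)-g(x_\ell)\le\tilde B(s_0)$ whenever $|x_\ell|\ge T$.

The function $\varphi$ is monotone, and $\varphi'=-\frac12+o(1)$ on $[-2T,2T]$. By (5.1), and since $u=o(N)$, every point of $[-T,T]$ is within $O(1)$ of some $x_\ell$ with $\ell\le n$. Also $g$ is $1$-Lipschitz on $[-2T,2T]$, and it is likely that $\tilde B$ oscillates by at most $\log N$ on every unit interval. So it is likely that

$$H_n=N-u-Nt+\max_{|x|\le T}\Big\{\tilde B(s_0+x)-\frac{x^2}{2\kappa}\Big\}+O(\log N). \tag{5.3}$$

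Next we separate out an independent normal term. Let $W$ be a two-sided Brownian motion, and put

$$D=W(T)-W(-T),\qquad\epsilon=1-\sqrt{1-T/N},\qquad q=\frac{s_0-T}{2N-2T}.$$

A comparison of covariances shows that we may take

$$\tilde B(s_0+x)-\tilde B(s_0-T)=W(x)-W(-T)-\epsilon D\,\frac{x+T}{2T},\qquad|x|\le T.$$

Conditioning on these increments, we may also take $\tilde B(s_0-T)=G-q(1-\epsilon)D$. Here $G$ is centered normal, independent of $W$, with variance $(s_0-T)(1-q)\sim2u/\alpha$. Thus

$$|\tilde B(s_0+x)-\xi-W(x)|\le2\epsilon|D|,\qquad\xi=G-qW(T)-(1-q)W(-T). \tag{5.4}$$

The normal variable $\epsilon D$ has standard deviation $O(T^{3/2}/N)=o(1)$.

Let $\zeta_\kappa$ be the maximum of $W(x)-x^2/(2\kappa)$ over the line, and $\tau_\kappa$ its location. By scaling, $(\zeta_\kappa,\tau_\kappa)$ has the law of $(\kappa^{1/3}\zeta,\kappa^{2/3}\tau)$. By (5.2),

$$P(|\tau_\kappa|>x)\le2\exp\big(-x^3/(8\kappa^2)\big). \tag{5.5}$$

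In particular, $|\tau_\kappa|\le T$ is likely. Now (5.3) and (5.4) give

$$H_n\approx N-u-Nt+\xi+\zeta_\kappa. \tag{5.6}$$

The right side has mean $m_n$. To find its variance, use Gaussian integration by parts, then symmetry and (5.5):

$$\operatorname{Cov}(W(\pm T),\zeta_\kappa)=E\min(\tau_\kappa^\pm,T)=\tfrac12\kappa^{2/3}E|\tau|+o(1).$$

Hence $\operatorname{Var}(\xi+\zeta_\kappa)=\operatorname{Var}\xi-\nu\kappa^{2/3}+o(1)$. By (5.4) at $x=0$, the standard deviation of $\xi$ is $\sqrt{2Nt(1-t)}+o(1)$. So that of $\xi+\zeta_\kappa$ is $\sigma_n+o(1)$.

Finally, write $\xi+\zeta_\kappa=G+\Gamma$. Then $\Gamma$ is independent of $G$, and

$$E|\Gamma-E\Gamma|^3=O(T^{3/2}+\kappa)=O(u\sqrt{\log N}).$$

The distribution function of $G$ has third derivative $O(u^{-3/2})$. Replace $\Gamma$ by an independent normal variable with the same mean and variance. By Taylor's formula, this changes the distribution function of $G+\Gamma$ by $O(\sqrt{(\log N)/u})$, uniformly.

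Since $\sigma_n^2\sim2u/\alpha$, a shift of size $O(\log N)$ changes the resulting normal distribution function by $O((\log N)/\sigma_n)$. Together with (5.6), this proves (1.4). ∎
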